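# Reconstructing Balls With Random Walks: A Short Proof and a Counterexample

Claude

*Autonomous unpublished manuscript*

## Abstract

Tang and Chen state that, in a bounded-degree graph, a ball with radius $r$ and $n$ nodes can be reconstructed from $\Theta(\max(nr,n^2/r^2))$ random walks of length $\Theta(r)$. Does this have a short proof? The answer depends on how the walks are biased. If the node2vec walk may use edge weights, we prove the statement for every ball with one telescoping product and one union bound; $O(nr)$ walks of length $r+1$ suffice. For the unweighted node2vec walk that Tang and Chen analyze, the statement is false for all bias parameters: a ball with $O(r^3)$ nodes can require $\Omega((d-1)^r)$ walks, where $d\ge3$ is the degree bound. The same short proof covers unweighted walks when $n=\Omega(r^{3/2}(d-1)^{r/2})$, and we show that this threshold is optimal.

## 1 Introduction

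The *ball* $\mathcal B_{u,r}$ is the subgraph induced by the nodes within distance $r$ of a root $u$. Tang and Chen [1] represent a node by $k$ independent random walks of length $\ell$. Their main theorem [1, Theorem 4.4] concerns a connected undirected graph with degrees at most $d$. It asserts that the walks, together with the distances from the root, determine a ball with $n$ nodes when

$$k=\Theta\big(\max(nr,\ n^2/r^2)\big),\qquad \ell=\Theta(r). \tag{1}$$

Their argument combines a hitting-time recursion, a coupon-collector estimate, a count of pairwise distances, and two results on reconstruction from distance queries.

*We seek a proof with three properties:*

- **D1:** It applies to every ball within the budget (1).
- **D2:** It is elementary and self-contained.
- **D3:** It uses the walk of [1], namely node2vec with all edge weights equal to one.

The printed theorem specifies neither the law of the walks nor a success probability. D3 comes from the surrounding text and the proof. **Under D3, the theorem is false in general, whether it is read with constant success probability or in expectation.** We therefore cannot prove it in that form. We achieve D1 and D2 by changing the edge weights, and we determine how large a ball must be for unit weights to suffice.

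This paper makes three contributions.

- We give a short proof of reconstruction within (1), for every ball and with probability at least $1-e^{-r}$, using node2vec walks with weights from one breadth-first search (Theorem 4.3).
- We construct counterexamples for unit weights that work for all node2vec parameters and against every decoder (Theorem 4.4).
- We show that the short proof also covers unit weights, down to the optimal size threshold (Corollary 4.5).

## 2 Related work

The closest predecessor of our upper bound is Kim et al. [2]. They recover a ball by covering its edges, and they show that restarting a walk with period at least $r+1$ makes the edge cover time finite. Tichelman et al. [3] cover an edge by a non-backtracking walk that follows a shortest path to it. Ito et al. [4] cover all edges of a bounded-degree graph with logarithmically many random depth-first searches, each spanning the whole graph. Micali and Zhu [5] reconstruct balls in a harder model, where node names are not shared between walks.

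The reduction to edge coverage is thus not new. Nor is the idea of steering a random descent by subtree sizes, which appears in Knuth's work on backtrack trees [6]. We combine the two to meet (1).

The biased walk is due to Grover and Leskovec [7], whose definition includes edge weights. Avena et al. [8] study its long-run behavior and note that it simplifies on triangle-free graphs. Our lower bound starts from two standard tools: the Green function of a regular tree, and the one-step martingale correction for a correlated walk. We know of no earlier counterexample to the theorem of [1].

## 3 Methodology

Throughout, $G$ is a simple, undirected, connected graph with at least two nodes and degrees at most a constant $d\ge2$. We write $b=d-1$ and let $\psi$ denote shortest-path distance. The ball $\mathcal B_{u,r}$ has radius $r\ge1$ and $n$ nodes. Asymptotic constants may depend on $d$.

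### 3.1 Biased random walks

Fix $p,q>0$ and positive edge weights $w$. The first step goes from $u$ to a neighbor $z$ with probability proportional to $w(uz)$. After a step from $x$ to $y$, the walk moves to a neighbor $z$ of $y$ with probability proportional to

$$
\begin{cases}
w(yz)/p & \text{if } z=x,\\
w(yz) & \text{if } z \text{ is adjacent to } x,\\
w(yz)/q & \text{otherwise.}
\end{cases}
$$

As in [1], the sequence $\mathrm{seq}(u)$ lists $u$ followed by the nodes of $k$ independent walks of length $\ell$ from $u$.

### 3.2 Edge weights

**Unit weights.** The choice $w\equiv1$ gives the walk of [1].

**Subtree weights.** Fix a breadth-first search tree of the ball, rooted at $u$. Let $s(y)$ be the number of nodes in the subtree at $y$, including $y$, so that $s(u)=n$. The edge from $y$ to its parent gets weight $s(y)$. Every other edge of $G$ gets weight $1/d$.

## 4 Theoretical analysis

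We state the results here and prove them in Appendix A.

**Definition 4.1.** A *decoder* receives $d$, $r$, $\ell$, the sequence $\mathrm{seq}(u)$, and the distances $\psi(u,\cdot)$. It *reconstructs* the ball if it outputs the node set and edge set of $\mathcal B_{u,r}$.

**Definition 4.2.** We write $N_r=1+d+db+\dots+db^{r-1}$ for the largest possible number of nodes in a ball of radius $r$.

The first theorem treats both choices of weights at once.

**Theorem 4.3.** *Take $p=r$, $q=1$, $\ell\ge r+1$, and $0<\delta<1$. Set $L=n$ for subtree weights and $L=b^r$ for unit weights. If*

$$k\ \ge\ e\,d\,L\,\ln(dn/\delta),$$

*then the ball is reconstructed with probability at least $1-\delta$. In particular, the budget (1) gives success probability at least $1-e^{-r}$*

1. *for every ball, with subtree weights;*
2. *whenever $d=2$ or $n=\Omega(r^{3/2}b^{r/2})$, with unit weights.*

The size condition in item 2 holds automatically when $r$ is bounded. If "can be reconstructed" means only that some outcome of the walks determines the ball, then item 1 also proves the statement for unit weights, because the two laws have the same possible outcomes.

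The next theorem shows that unit weights cannot give a general probabilistic guarantee within (1).

**Theorem 4.4.** *Fix $d\ge3$ and $C\ge2$. Let $r$ be sufficiently large, $1\le\ell\le Cr$, and $n_0\le N_r$. Use unit weights. Each of the following holds with balls whose size satisfies $n_0\le n<n_0+d$.*

*(a) Suppose $n_0\ge3d^2C^2r^3$. There are two graphs with the same nodes and root distances but non-isomorphic balls such that, for all $p,q$ and $k$, their laws of $\mathrm{seq}(u)$ are within total variation distance $8d^2k\,b^{-r}$.*

*(b) Suppose $n_0\ge b^{r/3}$ and $k\le rb^r/(200d)$. There is a tree such that, for all $p,q$, every decoder succeeds with probability $o(1)$ on some naming of its nodes. The bound is uniform as $r\to\infty$.*

By (a), success probability $2/3$ on both graphs requires $k\ge b^r/(24d^2)$, even for reconstruction up to isomorphism. For $d=3$ and $n=\Theta(r^3)$, the budget (1) allows $\Theta(r^4)$ walks, whereas $\Omega(2^r)$ are needed.

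The proof of (a) exhibits a node of the ball that each walk visits with probability at most $8d^2b^{-r}$, however $p$ and $q$ are tuned. The expected number of walks needed to cover the ball is therefore exponential too, contrary to [1, Lemma C.4]. That lemma applies the coupon-collector bound for equally likely coupons to leaves that need not be equally likely.

Together, the two theorems locate the threshold.

**Corollary 4.5.** *Fix $d\ge3$ and $C\ge2$, and let $3d^2C^2r^3\le n_0(r)\le N_r$. Use unit weights, with $p,q$ allowed to depend on $d,n,r$. The following are equivalent as $r\to\infty$:*

- *Some choice of parameters satisfying (1), with $\ell\le Cr$, reconstructs every ball of size $n_0\le n<n_0+d$ with probability at least $2/3$.*
- *$n_0=\Omega(r^{3/2}b^{r/2})$.*

## 5 Conclusions

The budget of [1] suffices for every ball once the walks are weighted by subtree sizes, and the proof takes a few lines. With unit weights, the same proof works down to $n\asymp r^{3/2}(d-1)^{r/2}$, and no argument can lower that threshold.

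**Limitations.** Subtree weights require the sampler to search the ball once; the decoder does not see them. Item 1 of Theorem 4.3 therefore describes what the sequence can encode, and does not give a way to explore an unknown graph. Like the proof in [1], ours assumes that nodes are recognizable across walks. The counterexamples concern large radii and have no bearing on the experiments in [1].

## A Proofs for Section 4

Section A.1 contains the entire reconstruction proof. The later sections serve only to show its limits.

### A.1 Proof of Theorem 4.3

The decoder outputs the traversed edges whose endpoints are both within distance $r$ of $u$, together with those endpoints. It is correct once every edge of the ball has been traversed.

Write an edge of the ball as $xz$, where $z$ is not the parent of $x$. Let $u=x_0,\dots,x_j=x$ be the tree path to $x$, so $j\le r$. We bound the probability $P$ that a walk begins with $x_0,\dots,x_j,z$.

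With subtree weights, the edges at a node $y$ of the ball, other than its parent edge, have total weight at most $(s(y)-1)+d\cdot\frac1d=s(y)$. If the walk has just come from the parent, the return step adds $s(y)/r$. Hence

$$
P\ \ge\ \Big(1+\frac1r\Big)^{-j}\,
\frac{s(x_1)}{s(x_0)}\cdots\frac{s(x_j)}{s(x_{j-1})}\cdot\frac{1/d}{s(x_j)}
\ \ge\ \frac1{edn}.
$$

With unit weights, $P\ge d^{-1}(b+1/r)^{-j}\ge1/(edb^r)$. In both cases $P\ge1/(edL)$. The ball has at most $dn$ edges, so some edge is missed with probability at most

$$dn\,e^{-k/(edL)}\le\delta.$$

Finally, $n\le d^{r+1}$, so $\delta=e^{-r}$ gives $\ln(dn/\delta)=O(r)$. Thus $O(rL)$ walks suffice, and further walks do no harm. This number is $O(nr)$ for subtree weights or for $d=2$. For unit weights it is $O(rb^r)$, which is $O(n^2/r^2)$ when $n=\Omega(r^{3/2}b^{r/2})$. ∎

### A.2 Proof of Theorem 4.4

Now $b\ge2$. Let $h\ge1$ be the least integer with $b^h\ge d\ell^2$. Say that a finite tree $T$ *shields* a subtree $S$ if all degrees in $T$ are $1$ or $d$, and every leaf of $T$ is at distance at least $h$ from $S$.

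The first lemma shows that shielding takes few nodes.

**Lemma A.1.** *Let $S$ be a finite subtree of the infinite $d$-regular tree with $u\in S$. Suppose $3d^2\ell^2|S|\le n_0\le N_r$. Then some tree shields $S$ and has a ball $\mathcal B_{u,r}$ of size $n_0\le n<n_0+d$.*

*Proof.* The nodes within distance $h$ of $S$ form a tree that shields $S$. It has at most $3b^h|S|\le3d^2\ell^2|S|$ nodes. While its ball has fewer than $n_0$ nodes, there is a leaf of depth less than $r$, since otherwise the ball would have $N_r$ nodes. Attach $b$ children to such a leaf. This preserves shielding and adds $b$ nodes to the ball. Repeat until $n\ge n_0$. ∎

The second lemma shows that, within $\ell$ steps, a shielded node is as hard to hit as in the full regular tree, up to a constant.

**Lemma A.2.** *Suppose $T$ shields $S$, and let $x,v\in S$ be distinct. For all $p,q>0$, a unit-weight walk currently at $x$, whatever its past, visits $v$ in its next $\ell$ steps with probability at most $8d\,b^{-\psi(x,v)}$.*

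*Proof.* Write the walk as $X_0=x,X_1,\dots$, and let $\mathcal F_t$ be its history at time $t$. Put

$$\beta=q/p,\qquad \rho=\frac{1-\beta}{b+\beta}\in(-1,\,1/b).$$

A tree has no triangles. So at a non-leaf, the walk returns with probability $\beta/(b+\beta)$ and takes each other edge with probability $1/(b+\beta)$. Equivalently, for $t\ge1$ and each neighbor $z$ of a non-leaf $X_t$,

$$\Pr(X_{t+1}=z\mid\mathcal F_t)=\frac{1+\rho}{d}-\rho\,\mathbf 1[z=X_{t-1}]. \tag{2}$$

Let $f(y)=b^{-\psi(y,v)}$. Let $g(y)=f(y^*)$, where $y^*$ is the node of the $x$–$v$ path nearest to $y$. For $t\ge1$ define

$$M_t=f(X_t)-\rho f(X_{t-1}),\qquad Z_t=M_t+g(X_t)/\ell.$$

The values of $f$ at adjacent nodes differ by a factor of $b$, and $\rho<1/b$, so $M_t\ge0$. We claim that

$$\mathbb E[Z_{t+1}\mid\mathcal F_t]\le(1+1/\ell)\,Z_t\qquad\text{whenever }X_t\ne v. \tag{3}$$

*Case 1: $X_t$ is not a leaf.* One neighbor is nearer to $v$ and $b$ are farther, so the sum of $f$ over the neighbors is $d\,f(X_t)$. By (2),

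$$\mathbb E[M_{t+1}\mid\mathcal F_t]=(1+\rho)f(X_t)-\rho f(X_{t-1})-\rho f(X_t)=M_t.$$

The function $g$ changes only along the $x$–$v$ path, where it equals $f$. Since $\rho<1$ and $M_{t+1}\ge0$, every step satisfies $g(X_{t+1})\le g(X_t)+M_{t+1}$. Therefore

$$\mathbb E[Z_{t+1}\mid\mathcal F_t]\le(1+1/\ell)M_t+g(X_t)/\ell\le(1+1/\ell)Z_t.$$

*Case 2: $X_t$ is a leaf.* The $x$–$v$ path lies in $S$, so $f(X_t)\le b^{-h}g(X_t)$ and $g(X_{t+1})=g(X_t)$. Hence $M_{t+1}\le d\,f(X_t)\le g(X_t)/\ell^2$, and

$$Z_{t+1}\le(1+1/\ell)\,g(X_t)/\ell\le(1+1/\ell)Z_t.$$

This proves (3).

Let $\tau$ be the first time the walk is at $v$. By (3), the process $(1+1/\ell)^{-(t\wedge\tau)}Z_{t\wedge\tau}$, $t\ge1$, is a nonnegative supermartingale. Whatever the first step,

$$Z_1\le(b+1)f(x)+bf(x)\le2d\,f(x).$$

On $\{\tau\le\ell\}$ we have $Z_\tau\ge1-\rho/b\ge3/4$. Taking expectations at time $\ell$ gives

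$$\frac{3}{4e}\Pr(\tau\le\ell)\le2d\,f(x).$$

The lemma follows because $8e/3<8$. ∎

**Proof of Theorem 4.4(a).** Let $S$ be a path from $u$ to a node $v$ at depth $r-1$. Then $|S|=r$, so Lemma A.1 provides a shielding tree $T$ whose ball has the required size.

Choose two children $y,y'$ of $v$. Obtain $G_0$ from $T$ by deleting their proper descendants, all of which lie outside the ball. Obtain $G_1$ from $G_0$ by adding the edge $yy'$. Both graphs are connected and have degrees at most $d$. They have the same nodes and root distances. The ball of $G_0$ is a tree, while that of $G_1$ contains a triangle.

Until its first visit to $v$, a walk has the same law on $T$, $G_0$, and $G_1$. We can thus couple the sequences on $G_0$ and $G_1$ to agree unless some walk visits $v$. By Lemma A.2, this has probability at most $8dk\,b^{1-r}\le8d^2k\,b^{-r}$. ∎

**Proof of Theorem 4.4(b).** Put $m=\lceil r/4\rceil$ and $N=b^m$. In the infinite $d$-regular tree, choose $N$ nodes at depth $m$, and choose one descendant of each at depth $r$. Call these descendants *targets*. Their pairwise distances are at least $2(r-m+1)\ge3r/2$.

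Let $S$ be the union of the paths from $u$ to the targets. For large $r$,

$$3d^2\ell^2|S|=O(r^3b^{r/4})\le b^{r/3}\le n_0,$$

so Lemma A.1 provides a shielding tree $T$ whose ball has the required size.

Set $\theta=8d\,b^{-r}$. Then $k\theta\le r/25$, and $\theta\le1/2$ for large $r$. Let $a_v$ be the probability that one walk visits the target $v$, and $a_{vv'}$ the probability that it visits both $v$ and $v'$. Apply Lemma A.2 at the root, and again at the first visit to either target. This gives

$$a_v\le\theta,\qquad a_{vv'}\le16d\,\theta\,b^{-3r/2}\quad(v\ne v').$$

Let $U$ count the targets missed by all $k$ walks. Then

$$\mathbb EU\ge N(1-\theta)^k\ge2^{r/4}e^{-2r/25}\longrightarrow\infty.$$

The indicators of missing $v$ and missing $v'$ have covariance

$$(1-a_v-a_{v'}+a_{vv'})^k-(1-a_v-a_{v'}+a_va_{v'})^k\le k\,a_{vv'},$$

because $t\mapsto t^k$ is increasing and $k$-Lipschitz on $[0,1]$. There are at most $N^2\le b^{r/2+2}$ pairs, so

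$$\operatorname{Var}U\le\mathbb EU+O(rb^{-r}).$$

By Chebyshev's inequality, $U\to\infty$ in probability, uniformly in $p$ and $q$.

Now permute the names of the targets uniformly at random, keeping all other names fixed. This leaves the table of root distances unchanged. Condition on the trajectories in $T$ and on the names of the visited targets, which together determine the decoder's input. The $U!$ assignments of the remaining names are equally likely. They give different edge sets, since the targets have different parents.

The decoder therefore succeeds with probability at most $\mathbb E[1/U!]=o(1)$ on average over the namings, and hence on some naming. ∎

### A.3 Proof of Corollary 4.5

If $n_0=\Omega(r^{3/2}b^{r/2})$, apply Theorem 4.3 with $\ell=r+1$.

Otherwise, $n_0=o(r^{3/2}b^{r/2})$ along a sequence of radii. Consider the large radii in this sequence.

- If $n_0<b^{r/3}$, the budget (1) allows only $O(b^{2r/3})=o(b^r)$ walks, and Theorem 4.4(a) rules out success probability $2/3$.
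- If $n_0\ge b^{r/3}$, it allows only $o(rb^r)$ walks, and Theorem 4.4(b) rules it out. ∎
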